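# Sharp Logarithmic Exponents for Linear Sampling Recovery on Evenly Spread Designs – When Does Non-Linearity Help?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of periodic functions with bounded mixed derivative, $f\in\mathbf W^r_p$, from $m$ samples in $L_q$, where $d\ge2$, $1<p<2<q<\infty$ and $r>1/p$. We determine, up to an arbitrarily small $\varepsilon$, the best logarithmic exponent that linear decoders attain on evenly spread designs. This class contains typical random point sets and Fibonacci and Frolov lattices, together with a small number of arbitrary extra nodes. We also prove that, on this class, non-linear decoders have a better exponent than linear ones if and only if $q<p/(p-1)^2$. The linear decoder is a residual iteration on random points with a few extra nodes. It improves the sparse grid bound throughout the region, and the known bound for square root Lasso whenever $r$ is large. The lower bounds are proved for evenly spread designs only.

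**Keywords:** Sampling recovery, Linear and non-linear decoders, Mixed smoothness, Sparse grids, Kunze–Stein phenomenon, Trace duality

## 1 Introduction

We compare linear and non-linear sampling recovery in $L_q$ for the Sobolev spaces $\mathbf W^r_p$ of mixed smoothness on the $d$-torus. Throughout the paper

$$d\ge2,\qquad 1<p<2<q<\infty,\qquad r>1/p,$$

$m$ is the number of samples, and

$$\alpha:=r-\frac1p,\qquad \mu:=\alpha+\frac1q,\qquad L:=(\log m)^{d-1}.$$

The main rate is $m^{-\mu}$ for both kinds of methods, so they compete in the power of $L$. Smolyak's algorithm [2] and weighted least squares [12] give

$$\varrho^{\rm lin}_m(\mathbf W^r_p)_{L_q}\lesssim m^{-\mu}L^{\mu}. \tag{1}$$

Moeller, Pozharska and T. Ullrich [14, Corollary 3] proved that square root Lasso on random points gives

$$\varrho_m(\mathbf W^r_p)_{L_q}\lesssim m^{-\mu}L^{r+1-2/p}(\log m)^{3\mu+1/2}. \tag{2}$$

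For large $d$ this is better than (1) precisely when $1/p+1/q>1$. They left open whether the least squares bound is sharp and whether this linear method may outperform their decoder [14, Remark 4]. Behind this is a more basic question: how much of the gain is due to non-linearity? For $q=2$ one can use linear widths as a benchmark, as Jahn, T. Ullrich and Voigtlaender did [10]. For $q>2$ the linear widths have a faster main rate and give no information.

We answer the question for evenly spread designs (Definition 1). Put

$$\gamma_0:=\max\{p,q'\}-1,\qquad \sigma:=\frac1{p'}+\frac1q,\qquad \gamma:=\gamma_0+\frac{(\sigma-\gamma_0)_+}{1+\alpha}. \tag{3}$$

Then $p-1\le\gamma<1$. Up to factors $L^{\pm\varepsilon}$, the smallest worst-case error on such designs is

$$m^{-\mu}L^{\gamma\mu}\ \text{ for linear decoders},\qquad m^{-\mu}L^{(p-1)\mu}\ \text{ for arbitrary decoders}. \tag{4}$$

The linear part of (4) is our main result (Theorems 1 and 3). The non-linear part (Theorems 2 and 3) completes the comparison. The two exponents differ exactly when

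$$q<\frac{p}{(p-1)^2}.$$

The upper bounds also hold for the unrestricted sampling numbers. The gain over (1) is $L^{(1-\gamma)\mu-\varepsilon}$, and its exponent grows linearly with $r$. Hence for large $r$ a linear method beats (2) in every dimension. We do not prove lower bounds for arbitrary node sets.

Our linear decoder repeatedly corrects its approximation by empirical wavelet coefficients of the residual, using a fresh batch of points each time. This iteration is known from Wasilkowski and Woźniakowski [17] and from the golfing scheme of Gross [8]. We use it with many more coefficients than samples, so a step cannot be a contraction. However, a long product of steps is small from $\ell_p$ to $\ell_q$. The reason is that the incidence graph of points and wavelet supports is almost a tree, and trees exhibit the Kunze–Stein phenomenon, see [4].

The linear lower bound cannot come from a single fooling function, since that would apply to non-linear decoders too. We compute a trace over a large family of fooling functions instead. Their construction is related to the tree-like kernel vectors of sparse random matrices in Guruswami, Manohar and Mosheiff [9].

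Käßemodel, Neumayer and T. Ullrich [11] and Dũng [6] recently found the order of the linear sampling numbers for $q\le p$ by correcting sparse grids with quadrature rules. Together with [2], this leaves $p<2<q$ as the only open region among $1<p,q<\infty$ and $r>\max\{1/p,1/2\}$. For further work on non-linear decoders see [5,13].

*Notation.* We write $p'$ for the conjugate exponent and $|\mathbf s|$ for the $\ell_1$-norm of a multi-index. The norm of a matrix from $\ell_v$ to $\ell_w$ is $\|\cdot\|_{v\to w}$. Constants may depend on all fixed parameters but not on $m$, which is always assumed large. We write $a\lessapprox b$ if $a\lesssim L^\eta b$ for every $\eta>0$. A probability is *negligible* if it is $O(L^{-A})$ for every $A$. Boxes are axis-parallel. We use Schur's test without comment: absolute column sums at most $a$ and row sums at most $b$ give $\|\cdot\|_{v\to v}\le a^{1/v}b^{1/v'}$.

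## 2 Sampling Designs and Hyperbolic Wavelets

The space $\mathbf W^r_p$ consists of the functions on $\mathbb T^d=[0,1)^d$ with $\hat f(\mathbf k)=\hat\varphi(\mathbf k)\prod_j\max\{1,|k_j|\}^{-r}$ for some $\varphi\in L_p$. Its norm is $\|\varphi\|_{L_p}$. For a finite set $\mathbf X$ put

$$e(\mathbf X):=\inf_{R}\ \sup_{\|f\|_{\mathbf W^r_p}\le1}\|f-R(f(\mathbf X))\|_{L_q},$$

and define $e^{\rm lin}(\mathbf X)$ by admitting only linear maps $R$. The infima over $|\mathbf X|\le m$ are $\varrho_m$ and $\varrho^{\rm lin}_m$. Up to a factor 2, $e(\mathbf X)$ is the largest $L_q$-norm of a function in the unit ball that vanishes on $\mathbf X$.

**Definition 1.** *Let $\delta,B>0$. A set $\mathbf X\subset[0,1)^d$ with $|\mathbf X|\le m$ is $(m,\delta,B)$-evenly spread if all but at most $mL^{-B}$ of its points $\mathbf x$ satisfy the following.*

- *(E1) Every box in $[0,1]^d$ of volume at most $1/m$ that contains $\mathbf x$ contains at most $L^\delta$ points of $\mathbf X$.*
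- *(E2) $\prod_j|x_j-y_j|\ge m^{-1}2^{-L^\delta}$ for all $\mathbf y\in\mathbf X\setminus\{\mathbf x\}$.*
- *(E3) Some box in $[0,1]^d$ with centre $\mathbf x$ and volume $1/(mL)$ contains no other point of $\mathbf X$.*

Sets with $\prod_j|x_j-y_j|\ge c/m$ for all distinct points, such as Fibonacci and Frolov lattices, are evenly spread for all $\delta,B$ and large $m$. So are random points.

**Lemma 1.** *Fix $\delta,B>0$ and draw at most $m/2$ independent uniform points. With probability tending to one, their union with any set of at most $mL^{-B-3}$ points is $(m,\delta,B)$-evenly spread.*

*Proof.* Every box in (E1) lies in one of the $O(L)$ boxes $\{\mathbf y:|y_j-x_j|\le2^{-s_j}\}$ with $\mathbf s\in\mathbb N_0^d$ and $|\mathbf s|=\lfloor\log_2m\rfloor-d$. These have volume $O(1/m)$, so a given random point violates (E1) with negligible probability. The same holds for (E2), since the forbidden set has measure at most $m^{-1}2^{-L^\delta}L^{O(1)}$.

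For (E3), fix $A\in\mathbb N$. Unless $\mathbf x$ is within $m^{-1/(2d)}$ of the boundary, there are $A$ admissible boxes whose pairwise intersections have volume at most $m^{-1-c}$, with $c=c(A)>0$. All of them are occupied with probability at most $L^{-A}+O(m^{-c})$. Markov's inequality now bounds the number of exceptional points by $mL^{-B}/2$.

With probability tending to one, all boxes of the form used for (E1), with arbitrary centres, contain $O(\log m)$ random points. This follows from a union bound over dyadic cells. An added point $\mathbf z$ affects only those $\mathbf x$ with $\prod_j|x_j-z_j|\le1/m$, and there are $O(L^2)$ of them. ∎

A *cell of shape* $\mathbf s\in\mathbb N_0^d$ is a dyadic box with sides $2^{-s_j}$. A *box of shape* $\mathbf s$ is a box on the torus made of a bounded number of such cells. Its *level* is $|\mathbf s|$. The next lemma is a simple variant of the Jawerth–Franke embeddings, cf. [7, Chapter 3].

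**Lemma 2.** *Let $(R_i)$ be boxes of level $k$ such that those of any one shape have bounded overlap. For $1<u<v<\infty$,*

$$\Big\|\Big(\frac1{|R_i|}\int_{R_i}|g|\Big)_i\Big\|_{\ell_v}\lesssim2^{k/u}\|g\|_{L_u},\qquad \Big\|\sum_iz_i1_{R_i}\Big\|_{L_v}\lesssim2^{-k/v}\|\mathbf z\|_{\ell_u}.$$

*Proof.* Boxes of shapes $\mathbf s,\mathbf s'$ intersect in measure $\lesssim2^{-k-|\mathbf s-\mathbf s'|/2}$. The intersections of one box with all boxes of a fixed shape have total measure $\lesssim2^{-k}$. Hence any $M$ of the boxes satisfy $\|\sum1_{R_i}\|_{L_2}^2\lesssim M2^{-k}\log^d(2M)$. By Cauchy–Schwarz their union has measure $\gtrsim M2^{-k}/\log^d(2M)$.

By the strong maximal theorem, the $M$-th largest average is therefore $\lesssim(2^k\log^d(2M)/M)^{1/u}\|g\|_{L_u}$. Summing $v$-th powers gives the first bound. The second follows by duality. ∎

Fix real periodized Daubechies wavelets of sufficiently high order. Let $V_j$ be the scaling spaces, of dimension $2^j$, and put $W_0=V_0$ and $W_j=V_j\ominus V_{j-1}$. Expand $f=\sum_{\mathbf s}f_{\mathbf s}$ with $f_{\mathbf s}=\sum_\nu\lambda_{\mathbf s,\nu}\psi_{\mathbf s,\nu}\in\bigotimes_jW_{s_j}$. The wavelets are normalized in $L_\infty$ and supported in boxes $R_{\mathbf s,\nu}$ of shape $\mathbf s$. The wavelet characterization of $\mathbf W^r_p$, in the periodic form of [16, Chapter 2], implies

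$$\Big\|\sup_{\mathbf s,\nu}2^{r|\mathbf s|}|\lambda_{\mathbf s,\nu}|1_{R_{\mathbf s,\nu}}\Big\|_{L_p}\lesssim\|f\|_{\mathbf W^r_p}. \tag{5}$$

Let $P_kf=\sum_{|\mathbf s|\le k}f_{\mathbf s}$. The range of $P_k$ equals

$$\bigoplus_{|\mathbf s|=k}V_{s_1}\otimes W_{s_2}\otimes\dots\otimes W_{s_d}.$$

It thus has a tensor product basis $(\phi_i)_{i\in I_k}$ with $\int\phi_i\phi_{i'}=2^{-k}\delta_{ii'}$ and $|\phi_i|\lesssim1_{R_i}$, where every $R_i$ is a box of level exactly $k$. We denote its shape by $\mathbf s(i)$. The boxes of one shape cover the torus with bounded overlap. With $c_i(f):=2^k\int f\phi_i$ we have $P_kf=\sum_{i\in I_k}c_i(f)\phi_i$.

**Lemma 3.** *Let $v>p$ and $\|f\|_{\mathbf W^r_p}\le1$. Then $\|f-P_kf\|_{L_q}\lesssim2^{-k\mu}$, and there is $\mathbf b\ge0$ with*

$$|f-P_kf|\le\sum_{i\in I_k}b_i1_{R_i},\qquad\|\mathbf b\|_{\ell_v}\lesssim2^{-k\alpha}.$$

*Proof.* We may assume $v<q$. By (5) and Lemma 2, the wavelet coefficients of level $k'$ have $\ell_v$-norm $\lesssim2^{-k'\alpha}$. The second part of Lemma 2, summed over $k'>k$, gives the $L_q$-bound.

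For each $\mathbf s'$ of level $k'>k$ choose $\mathbf s\le\mathbf s'$ of level $k$. Bound $|f_{\mathbf s'}|$ on each cell of shape $\mathbf s$ by its supremum, and assign this number to a box $R_i$ of shape $\mathbf s$ containing the cell. These suprema have $\ell_v$-norm $\lesssim\|(\lambda_{\mathbf s',\nu})_\nu\|_{\ell_v}$. At level $k'$ each $\mathbf s$ is chosen at most $(k'-k+1)^d$ times. Hence $\|\mathbf b\|_{\ell_v}\lesssim\sum_{k'>k}(k'-k+1)^d2^{-k'\alpha}$. ∎

Fix $B>0$ and $p<u<v$. Let $S$ be Smolyak's algorithm with at most $M=mL^{-B-4}$ nodes. By [2, Corollary 7.1], its error in $L_u$ is $\lesssim(M^{-1}\log^{d-1}M)^{\alpha+1/u}$. By Hölder's inequality there is $C_1$ such that, for $m/L^2\le2^k\le m$ and $\|f\|_{\mathbf W^r_p}\le1$,

$$\|(c_i(f-Sf))_{i\in I_k}\|_{\ell_u}\le L^{C_1}2^{-k\alpha}. \tag{6}$$

We also need a way to recover a few individual coefficients at a higher cost.

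**Lemma 4.** *In this setting there are a constant $C_2$ and linear functionals $\tilde c_i$, $i\in I_k$, each using the nodes of $S$ and at most $L^{C_2}$ further nodes, with $\|(c_i(f)-\tilde c_i(f))_i\|_{\ell_v}\lessapprox2^{-k\alpha}$.*

*Proof.* Let $H=\lceil L^A\rceil$ with $A$ large, and let $\mathbf Y$ consist of $2^kH$ independent uniform points. Put

$$\tilde c_i(f)=c_i(Sf)+\frac1H\sum_{\mathbf y\in\mathbf Y}\phi_i(\mathbf y)(f-P_kSf)(\mathbf y).$$

Define $\mathbf E(i,i')=\delta_{ii'}-H^{-1}\sum_{\mathbf y}\phi_i(\mathbf y)\phi_{i'}(\mathbf y)$ and $\bar{\mathbf E}(i,i')=H^{-1}|\mathbf Y\cap R_i\cap R_{i'}|$. The error is bounded entrywise by $|\mathbf E\mathbf z|+C\bar{\mathbf E}\mathbf b$. Here $\mathbf z$ is the vector in (6), and $\mathbf b$ comes from Lemma 3 with exponent $u$.

By Bernstein's inequality and a union bound we can fix $\mathbf Y$ such that all entries of both matrices are within $H^{-1/3}$ of their means. Each $R_i$ then contains $O(H)$ points, and all absolute row and column sums are $O(L)$.

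The part of $\bar{\mathbf E}$ with $|\mathbf s(i)-\mathbf s(i')|\le(\log L)^2$ has row and column sums $\lessapprox1$. The remaining part and $\mathbf E$ have entries $O(H^{-1/3})$. By interpolation, their norms from $\ell_u$ to $\ell_v$ are $\lesssim LH^{-(1/u-1/v)/3}$. This is at most $L^{-C_1}$ for large $A$. ∎

## 3 A Linear Decoder and Recovery Guarantees

We begin with a Kunze–Stein inequality for layered graphs without short cycles.

**Lemma 5.** *For $1<v<w<\infty$, $h\in\mathbb N$ and $\varepsilon>0$ there is $G_0$ with the following property. Consider a finite graph with layers $Z_0,\dots,Z_h$, edges only between consecutive layers, and no cycle of length at most $G_0$. Suppose each vertex of $Z_j$ has at most $a_j$ neighbours in $Z_{j-1}$ and at most $b_j$ in $Z_{j+1}$, where $1\le a_j,b_j\le D$. Let $\mathbf T(z_h,z_0)$ count the paths $z_0,\dots,z_h$ with $z_j\in Z_j$. Then*

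$$\|\mathbf T\|_{v\to w}\le(h+1)D^\varepsilon\,\Pi,\qquad\Pi:=\max_{0\le j\le h}(a_1\cdots a_j)^{1/v'}(b_j\cdots b_{h-1})^{1/w}.$$

*Proof.* Suppose first that the graph is a forest, and choose roots. Each path has a unique vertex $z_j$ closest to the root. It is the $j$-th ancestor of $z_0$ and the $(h-j)$-th ancestor of $z_h$. The paths with a given $j$ thus form a block diagonal 0–1 matrix. Its blocks have at most $a_1\cdots a_j$ columns and $b_j\cdots b_{h-1}$ rows. Since $v<w$, its norm is at most $\Pi$. So $\|\mathbf T\|_{v\to w}\le(h+1)\Pi$ for forests.

In general, we may assume $N:=\|\mathbf T\|_{v\to w}\ge1$. Take non-negative unit vectors $\xi\in\ell_v$ and $\zeta\in\ell_{w'}$ with $\langle\mathbf T\xi,\zeta\rangle=N$. Equality in Hölder's inequality gives

$$\mathbf T\xi=N\zeta^{w'-1},\qquad\mathbf T^\top\zeta=N\xi^{v-1}.$$

Since $1\le D^h\|\xi\|_{\ell_w}\le D^h\|\xi\|_{\ell_\infty}^{1-v/w}$, some vertex $z$ has $\xi(z)^v\ge D^{-C}$ with $C=C(h,v,w)$.

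Let $U_t$ be the ball of radius $th$ around $z$, and put $\theta_t=\max\{\sum_{U_t}\xi^v,\sum_{U_t}\zeta^{w'}\}\le1$. A path with an endpoint in $U_t$ lies in $U_{t+1}$. As long as $U_{t+1}$ induces a tree, the two identities and the forest case give

$$N\theta_t\le(h+1)\Pi\,\theta_{t+1}^{1/v+1/w'}\le(h+1)\Pi\,\theta_{t+1}.$$

For $G_0\ge2th+1$ we obtain $D^{-C}\le((h+1)\Pi/N)^t$. Take $t\ge C/\varepsilon$. ∎

Fix $0<\kappa\le\kappa_0<1$ and $J\in\mathbb N$. Draw independent batches $\mathbf X_1,\dots,\mathbf X_J$, each consisting of $m_0=\lfloor m/(4J)\rfloor$ independent uniform points. Choose levels $n_0\le n$, equal if $\kappa_0=\kappa$, with

$$K:=m_02^{-n}\asymp L^\kappa,\qquad K_0:=m_02^{-n_0}\asymp L^{\kappa_0}.$$

Put $K_i=K$ for $i\in I_n$ and $K_i=K_0$ for $i\in I_{n_0}$. Let $I^{(l)}=I_n$ for $l<J$ and $I^{(J)}=I_{n_0}$.

**Definition 2.** *Starting from $f_0=P_nSf$, define for $l=1,\dots,J$*

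$$f_l=\sum_{i\in I^{(l)}}\Big(c_i(f_{l-1})+\frac1{K_i}\sum_{\mathbf x\in\mathbf X_l}\phi_i(\mathbf x)(f-f_{l-1})(\mathbf x)\Big)\phi_i .$$

The coefficient errors $\mathbf z_l=(c_i(f-f_l))_{i\in I^{(l)}}$ satisfy

$$\mathbf z_l=\mathbf E_l\mathbf z_{l-1}-\mathbf y_l, \tag{7}$$

where, for $i\in I^{(l)}$ and $i'\in I_n$,

$$\mathbf E_l(i,i')=c_i(\phi_{i'})-\frac1{K_i}\sum_{\mathbf x\in\mathbf X_l}\phi_i(\mathbf x)\phi_{i'}(\mathbf x),\qquad \mathbf y_l(i)=\frac1{K_i}\sum_{\mathbf x\in\mathbf X_l}\phi_i(\mathbf x)(f-P_nf)(\mathbf x).$$

### 3.1 The Incidence Graph

Let $\Gamma$ be the bipartite graph that joins $i\in I_n\cup I_{n_0}$ to the random points in $R_i$. Put $\Delta=(\log L)^2$. Two shapes, or indices of these shapes, are *near* if $|\mathbf s-\mathbf s'|\le\Delta$, and *far* otherwise. A cycle in $\Gamma$ is *wide* if it contains two far indices.

If $I^{(l)}=I_n$, we divide the near part of $\mathbf E_l$ into *blocks*. Mark one point in each box. For near shapes $\mathbf s,\mathbf s'$ and a cell $Q$ of shape $\min(\mathbf s,\mathbf s')$, take the rows of shape $\mathbf s$ marked in $Q$, and the columns of shape $\mathbf s'$ whose boxes meet theirs. A block has $O(2^\Delta)$ rows and columns. For fixed $\mathbf s,\mathbf s'$, each column lies in $O(1)$ blocks.

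Put $\mathbf s^*(i)=\mathbf s(i)+(n-|\mathbf s(i)|,0,\dots,0)$. An index $i$ is *regular* if, for every $l$,

- each cell of shape $\mathbf s^*(i)$ in $R_i$ contains between $K/2$ and $2K$ points of $\mathbf X_l$;
- each block of $\mathbf E_l$ containing row $i$ has spectral norm at most $K^{-1/3}$.

Fix $G\in\mathbb N$. An index $i\in I_{n_0}$ is *good* if its ball of radius $2J$ in $\Gamma$ contains only regular indices and meets no wide cycle of length at most $G$. Otherwise it is *bad*.

**Lemma 6.** *For fixed $J$ and $G$, a given index is bad with negligible probability.*

*Proof.* The counting condition fails with probability $\lesssim Le^{-cK}$. A block is a sum of independent centred matrices of norm $O(1/K)$. Its matrix variance is $O(m_02^{-n}/K^2)=O(1/K)$, by orthogonality and bounded overlap. By the matrix Bernstein inequality [15], its norm exceeds $K^{-1/3}/2$ with probability $\lesssim2^\Delta e^{-cK^{1/3}}$. Thus irregularity has negligible probability.

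This remains true after conditioning on a bounded number of points, which changes counts by $O(1)$ and blocks by $O(1/K)$. The expected number of paths of bounded length starting at $i$ is $L^{O(1)}$. Hence an irregular index lies within distance $2J$ of $i$ with negligible probability.

If a short wide cycle meets the ball, there is a path of bounded length from $i$ to a point $\mathbf x^1$ of the cycle that shares no other point with the cycle. Condition on the points of this path. Let the cycle have points $\mathbf x^1,\dots,\mathbf x^t$ and shapes $\mathbf s^1,\dots,\mathbf s^t$. In coordinate $j$, consecutive points have periodic distance $\lesssim2^{-s^\nu_j}$, $\nu=1,\dots,t$.

Drop the condition with the smallest $s_j^\nu$. The other $t-1$ differences are independent and uniform. For given shapes, the expected number of such tuples of points is therefore

$$\lesssim m^{t-1}2^{|\min_\nu\mathbf s^\nu|-\sum_\nu|\mathbf s^\nu|}\le L^{O(1)}2^{-\Delta/2},$$

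because two far shapes force $|\min_\nu\mathbf s^\nu|\le n-\Delta/2$. The sum over shapes and paths is negligible. ∎

The design $\mathbf X$ consists of the batches, the nodes of $S$, and the nodes of $\tilde c_i$ for all bad $i$. By Lemmas 1 and 6 and Markov's inequality, for any $\delta>0$ we can fix a realization such that the last group has at most $mL^{-B-4}$ nodes and $\mathbf X$ is $(m,\delta,B)$-evenly spread. Our linear decoder is

$$Af:=\sum_{i\text{ good}}c_i(f_J)\phi_i+\sum_{i\text{ bad}}\tilde c_i(f)\phi_i. \tag{8}$$

Put $\bar{\mathbf E}_l(i,i')=|\mathbf X_l\cap R_i\cap R_{i'}|/K_i$. If $c_i(\phi_{i'})\ne0$, then $\mathbf s(i')=\mathbf s^*(i)$, the two boxes share a cell of this shape, and $|c_i(\phi_{i'})|\lesssim K/K_i$. Hence on regular rows

$$|\mathbf E_l|\lesssim\bar{\mathbf E}_l,\qquad|\mathbf y_l|\lesssim\bar{\mathbf E}_l\mathbf b, \tag{9}$$

with $\mathbf b$ from Lemma 3 at level $n$.

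Let $I^\circ$ be the set of indices within distance $2J$ of a good index. By (9), only these indices influence the good entries of $\mathbf z_J$. From now on all matrices are restricted to $I^\circ$.

Split $\mathbf E_l=\mathbf N_l+\mathbf F_l$ and $\bar{\mathbf E}_l=\bar{\mathbf N}_l+\bar{\mathbf F}_l$ into near and far entries. The row and column sums of $\bar{\mathbf E}_l$ are $O(L)$. The matrix $\bar{\mathbf N}_l$ has row sums $\lessapprox1$ and column sums $\lessapprox K/K_i$. If $I^{(l)}=I_n$, the block condition gives $\|\mathbf N_l\|_{2\to2}\lessapprox K^{-1/3}$. Interpolation with $\ell_1$ yields

$$\|\mathbf N_l\|_{v\to v}\lessapprox K^{-2/(3v')},\qquad1<v\le2. \tag{10}$$

Call a pair $(\mathcal G,\mathcal G')$ of disjoint subsets of $I^\circ$ *separated* if any two distinct indices of $\mathcal G\cup\mathcal G'$ with intersecting boxes are far. There is a list of $\lessapprox1$ separated pairs such that every far pair $(i,i')$ lies in some $\mathcal G\times\mathcal G'$.

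To see this, split the indices of each shape into $O(1)$ classes with disjoint boxes. Independently put each class into $\mathcal G$ or into $\mathcal G'$, with probability $\pi=c\Delta^{-d}$ for each option. Discard chosen classes that are near another chosen class. For small $c$, a given far pair is covered with probability at least $\pi^2/2$. Thus $O(\pi^{-2}\log L)$ trials suffice to cover all far pairs of classes.

### 3.2 Error Bounds

**Lemma 7.** *Let $1<v<w<\infty$ and $\beta>0$ satisfy $(KL)^{\max\{1/v',1/w\}}\lesssim KL^{-\beta}$. Let $\mathbf M=\mathbf M_J\cdots\mathbf M_l$, where $\mathbf M_j\in\{\bar{\mathbf N}_j,\bar{\mathbf F}_j\}$ and exactly $t$ factors are far. For every $\varepsilon>0$ and $G\ge G(J,v,w,\varepsilon)$,*

$$\|\mathbf M\|_{v\to w}\lesssim L^{\varepsilon-\beta(t-1)_+}\,\Theta,\qquad\Theta:=\max\{1,L^{1/v'+1/w}/K_0\}.$$

*Proof.* Near factors have $\ell_v$-norm $\lessapprox1$. This settles $t=0$ and lets us assume that the rightmost factor is far.

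By the Birkhoff–von Neumann theorem, each $\bar{\mathbf N}_j$ with $j<J$ is, up to a factor $\lessapprox1$, a convex combination of partial permutation matrices with support inside its own. Likewise $(K_0/K)\bar{\mathbf N}_J$ is, up to such a factor, a convex combination of 0–1 matrices with at most one entry per column and $K_0/K$ entries per row. For this, split each row into $K_0/K=2^{n-n_0}$ equal parts. Each far factor is dominated by the sum of the restrictions of $\bar{\mathbf E}_j$ to the separated pairs in our list.

It suffices to bound one product of these pieces. Such a product equals $K^{1-t}K_0^{-1}\mathbf T$, where $\mathbf T$ counts paths in a layered multigraph with $h=2t$. The odd layers are the batches belonging to the far factors. A vertex of an even layer consists of indices identified by the intervening 0–1 matrices. Edges are the incidences from the separated pairs. Points have degree $O(L)$, vertices in the last layer have degree $O(K_0)$, and the other vertices have degree $O(K)$.

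Consider a cycle of length at most $G_0$ in this multigraph, possibly a double edge, and a point $\mathbf x$ on it. Its two edges at $\mathbf x$ come from distinct indices $i,i'$ of one separated pair, so $i$ and $i'$ are far. Identified indices are connected in $\Gamma$ by walks of length at most $4J$ through batches of near factors. These walks avoid $\mathbf x$. The rest of the cycle thus gives a walk from $i$ to $i'$ in $\Gamma$ that avoids $\mathbf x$. Hence $\Gamma$ has a wide cycle of length at most $6JG_0$ through $i\in I^\circ$. This is impossible if $G\ge6JG_0$.

We can therefore apply Lemma 5 with $\varepsilon/2$. Up to constants, the terms in the maximum $\Pi$ are bounded as follows.

- For even $j<2t$, by $(KL^{-\beta})^t$.
- For odd $j$, by $(KL^{-\beta})^{t-1}L^{1/v'+1/w}$.
- For $j=2t$, by $(KL^{-\beta})^{t-1}(K_0L)^{1/v'}\lesssim(KL^{-\beta})^{t-1}K_0$.

Division by $K^{t-1}K_0$ proves the claim. ∎

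**Theorem 1 (Linear recovery).** *For all $\varepsilon,\delta,B>0$ and large $m$ there is an $(m,\delta,B)$-evenly spread set $\mathbf X$ with*

$$\varrho_m^{\rm lin}(\mathbf W^r_p)_{L_q}\le e^{\rm lin}(\mathbf X)\le m^{-\mu}L^{\gamma\mu+\varepsilon}.$$

*Proof.* Assume $\varepsilon<1-\gamma$, and put $\kappa=\gamma_0+\varepsilon$ and $\kappa_0=\gamma+\varepsilon$. The inequality $\kappa>\gamma_0$ is equivalent to $(1+\kappa)\max\{1/p',1/q\}<\kappa$. So we can choose $p<v<2<w<q$ and $\beta>0$ such that the hypothesis of Lemma 7 holds, $1/v'+1/w\le\sigma+\varepsilon$, and the norm in (10) is $O(L^{-\beta})$. By (3) we have $\sigma-\gamma\le\alpha(\gamma-\gamma_0)$, and thus

$$\Theta\lesssim(K_0/K)^\alpha=2^{(n-n_0)\alpha}. \tag{11}$$

Choose $t_0$ with $\beta(t_0-1)\ge C_1$, then $J$ with $\beta(J-t_0)\ge t_0+C_1$, and finally $G$ as in Lemma 7. Let $\|f\|_{\mathbf W^r_p}\le1$. By (7), on good indices,

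$$\mathbf z_J=\mathbf E_J\cdots\mathbf E_1\mathbf z_0-\sum_{l=1}^J\mathbf E_J\cdots\mathbf E_{l+1}\mathbf y_l .$$

By (9) and Lemmas 3 and 7, the sum has $\ell_w$-norm $\lesssim L^\varepsilon\Theta2^{-n\alpha}$.

Expand the first product into $2^J$ products of near and far factors. If at least $t_0$ factors are far, Lemma 7 bounds the norm by $O(L^{\varepsilon-C_1}\Theta)$. Otherwise at least $J-t_0$ of the first $J-1$ factors are near. We use (10) for these and the bound $O(L)$ for the others. The norm is then $\lesssim L^{t_0-\beta(J-t_0)}\le L^{-C_1}$.

By (6) and (11), the good coefficients in (8) have $\ell_w$-error $\lesssim L^\varepsilon2^{-n_0\alpha}$. Lemma 4 gives the same bound for the bad ones. Lemmas 2 and 3 now yield

$$\|f-Af\|_{L_q}\lesssim L^\varepsilon2^{-n_0\mu}\asymp m^{-\mu}L^{(\gamma+\varepsilon)\mu+\varepsilon}.$$

Since $\varepsilon$ is arbitrary, the theorem follows. ∎

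For arbitrary decoders it suffices to estimate functions that vanish on the design. We may then ignore a few points in each box, chosen depending on the function.

**Theorem 2 (Non-linear recovery).** *For all $\varepsilon,\delta,B>0$ and large $m$ there is an $(m,\delta,B)$-evenly spread set $\mathbf X$ with $e(\mathbf X)\le m^{-\mu}L^{(p-1)\mu+\varepsilon}$.*

*Proof.* Use the same construction with $J=1$ and $\kappa=\kappa_0=p-1+\varepsilon<1$. Choose $p<v<w<2$ and $0<\beta<\kappa$ with $(KL)^{1/w'}\lesssim KL^{-\beta}$.

Let $f$ be in the unit ball and vanish on $\mathbf X$. Put $\mathbf z=(c_i(f))_{i\in I_n}$, $\eta=2^{-n\alpha}$ and $\mathbf h=|\mathbf z|+\mathbf b$. By (6), $\|\mathbf h\|_{\ell_v}\lesssim L^{C_1}\eta$. By Lemma 4, the bad entries of $\mathbf z$ have $\ell_v$-norm $\lessapprox\eta$. Since $w>v$, there is $U\subset I^\circ$ with $|U|\le L^C$ and $\|\mathbf h1_{I^\circ\setminus U}\|_{\ell_w}\le\eta/L$. The exponent $C$ does not depend on $G$.

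Fix a separated pair from our list. The incidence graph of $U\cap(\mathcal G\cup\mathcal G')$ has no cycle of length at most $G$. If every box of a subfamily shared more than $k$ points with the other boxes, the subfamily would have at least $k^{\lfloor G/4\rfloor}$ members. For large $G$ we can thus order the boxes, by successive removal, so that each shares at most $L^{\beta/2}$ points with later ones. Delete these points from $\mathbf X_1\cap R_i$. Do this for all pairs in the list, and call the remaining set $\mathbf X(i)$.

For good $i\in U$, the identity $\sum_{\mathbf x\in\mathbf X(i)}\phi_i(\mathbf x)f(\mathbf x)=0$ gives

$$|z_i|\lesssim\big(|\mathbf N_1\mathbf z|+\mathbf N'|\mathbf z|+\bar{\mathbf N}_1\mathbf b+\mathbf F'\mathbf h\big)_i .$$

Here $\mathbf N'$ is the part of $\bar{\mathbf N}_1$ that counts deleted points, and $\mathbf F'$ is the part of $\bar{\mathbf F}_1$ that counts points of $\mathbf X(i)$. The matrix $\mathbf N'$ has row sums $\lessapprox L^{\beta/2}/K$ and column sums $\lessapprox1$. So $\mathbf N'$, like $\mathbf N_1$, has $\ell_w$-norm $o(1)$.

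Suppose $\mathbf x\in\mathbf X(i)\cap R_{i'}$ with $i'\in U$ far from $i$. In a separated pair covering $(i,i')$, the box $R_i$ is the last one containing $\mathbf x$. Thus $\mathbf x$ determines $i$, and $\mathbf x$ is one of the points deleted from $R_{i'}$. The columns of $\mathbf F'$ in $U$ therefore have sums $\lessapprox L^{\beta/2}/K$. Their contribution has operator norm $\lessapprox(L^{\beta/2}/K)^{1/w}L^{1/w'}\lesssim L^{-\beta/2}$. The other columns contribute $O(\eta)$ to $\mathbf F'\mathbf h$.

Absorbing the small terms gives $\|\mathbf z\|_{\ell_w}\lessapprox\eta$. By Lemmas 2 and 3, $\|f\|_{L_q}\lessapprox2^{-n\mu}$. Since $\varepsilon$ is arbitrary, the claim follows. ∎

## 4 Lower Bounds for Evenly Spread Designs

Let $\mathbf X$ be $(m,\delta,B)$-evenly spread, and let $\mathbf X^\circ$ be the set of its points that satisfy (E1)–(E3). In this section $a\preceq b$ means $a\lesssim L^{C\delta}b$, with $C$ independent of $\delta$.

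For a cell $Q$, let $\chi_Q$ be the rescaled copy of a fixed smooth tensor product bump with $1_Q\le\chi_Q\le1_{3Q}$. We use only bumps supported in the cube. The atomic decomposition theorem [16, Chapter 2] needs no moment conditions for $r>0$ and $p>1$. Together with the embedding $\mathbf B^r_{p,p}\hookrightarrow\mathbf W^r_p$ for $p\le2$ [7, Chapter 3], it gives

$$\Big\|\sum_Qz_Q\chi_Q\Big\|_{\mathbf W^r_p}\lesssim\Big(\sum_Q|Q|^{-\alpha p}|z_Q|^p\Big)^{1/p}. \tag{12}$$

Let $\mathcal S_k$ be the set of shapes of level $k$ with all $s_j\ge k/(2d)$, and let $\mathcal Q_k$ be the set of cells with these shapes. We consider levels with $1\le m2^{-k}\le L$, so that $|\mathcal S_k|\asymp L$. By (E1), any box of volume $O(2^{-k})$ contains $\preceq m2^{-k}$ points of $\mathbf X^\circ$.

The next proof starts with a range-tree decomposition, as used for incidences between points and boxes in [1,3].

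**Lemma 8.** *Let $U\subset\mathbf X^\circ$ with $|U|\le L^{O(1)}$, let $K=m2^{-k}$ and $1\le\tau\le2$. For distinct $\mathbf x,\mathbf y\in U$, let $\mathbf H(\mathbf x,\mathbf y)$ count the $Q\in\mathcal Q_k$ with $\mathbf x,\mathbf y\in3Q$, and put $\mathbf H(\mathbf x,\mathbf x)=0$. Then*

$$\|\mathbf H\|_{\tau\to\tau}\preceq(KL)^{1/\tau},\qquad\Big\|\Big(\sum_{\mathbf x\in U\cap3Q}|\xi(\mathbf x)|\Big)_{Q\in\mathcal Q_k}\Big\|_{\ell_\tau}\preceq L^{1/\tau}\|\xi\|_{\ell_\tau}. \tag{13}$$

*Proof.* Every row and column of $\mathbf H$ has $\preceq KL$ non-zero entries. A shape counted by $\mathbf H(\mathbf x,\mathbf y)$ satisfies $s_j\le\log_2(3/|x_j-y_j|)$. By (E2) these upper bounds sum to at most $k+2L^\delta$, so all entries are $\preceq1$.

By (E2), the points of $U$ differ in every coordinate. For each coordinate, build a binary tree on $U$ by repeated halving, with splitting values different from all coordinates of the points. A choice of one inner node from each tree defines the intersection $U'$ of their point sets and the vector $\mathbf z$ of their splitting values.

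For a fixed vector of depths the sets $U'$ are disjoint, and there are $O(\log^d L)$ such vectors. Any two points lie in a set $U'$ for which $\mathbf z$ is between them in every coordinate. It suffices to bound the entries belonging to one pair $(U',\mathbf z)$.

For $\mathbf x\in U'$ put $\ell_j(\mathbf x)=3-\log_2|x_j-z_j|$ and

$$\Sigma(\mathbf x)=\Big\{\mathbf s\in\mathbb R^d:\sum_js_j=k,\ s_j\le\ell_j(\mathbf x)\text{ for all }j\Big\},\qquad t(\mathbf x)=\sum_j\ell_j(\mathbf x)-k.$$

These are homothetic simplices of size $t(\mathbf x)$. A non-zero entry forces the two simplices to intersect and to have size at least 1. Each $\mathbf s$ lies in $\preceq K$ simplices, because the corresponding points lie in a box of volume $O(2^{-k})$. By (E2), the intersection of two simplices has size at most $2L^\delta$.

Call $\mathbf x$ *big* if $t(\mathbf x)\ge T:=6dL^\delta$. Lowering every $\ell_j$ by $3L^\delta$ makes the big simplices pairwise disjoint and at most halves their sizes.

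Fix $\mathbf x$ and put $t=\max\{t(\mathbf x),T\}$. Suppose $\mathbf y$ is big, $t(\mathbf y)\ge t(\mathbf x)$, and $\Sigma(\mathbf y)$ meets $\Sigma(\mathbf x)$. By convexity, the shrunken $\Sigma(\mathbf y)$ contains a simplex of size $t/2$ within distance $O(t)$ of $\Sigma(\mathbf x)$. Comparing volumes shows that there are only $O(1)$ such $\mathbf y$. Comparing volumes also shows that a simplex that is not big meets $\preceq K$ others that are not big.

The entries therefore split into three matrices. One has $O(1)$ entries per row, one has $O(1)$ entries per column, and one has $\preceq K$ entries per row and column. Their norms are $\preceq(KL)^{1/\tau}$, $(KL)^{1/\tau'}$ and $K$, respectively. This proves the first bound.

The second bound is clear for $\tau=1$. For $\tau=2$, the Gram matrix of the map is $\mathbf H$ plus a diagonal matrix with entries $O(L)$, so its norm is $\preceq L$. Interpolation gives the remaining cases. ∎

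**Theorem 3.** *For every $\varepsilon>0$ there are $\delta,B>0$ such that, for large $m$, every $(m,\delta,B)$-evenly spread set $\mathbf X$ satisfies*

$$e^{\rm lin}(\mathbf X)\ge m^{-\mu}L^{\gamma\mu-\varepsilon},\qquad e(\mathbf X)\ge m^{-\mu}L^{(p-1)\mu-\varepsilon}.$$

*Proof. Step 1: a family of fooling functions.* Let $1<\tau<2$, $0<\kappa<\tau-1$ and $\kappa\le\kappa_0<1$. These parameters are specified later. Choose $n_0\le n$, equal if $\kappa_0=\kappa$, with

$$K:=m2^{-n}\asymp L^\kappa,\qquad K_0:=m2^{-n_0}\asymp L^{\kappa_0}.$$

Then $(KL)^{1/\tau}/L\asymp L^{-2\beta}$ for some $\beta>0$. Fix an integer $J\ge(2\alpha+3)/\beta$, put $B=3J+3$, and let $\delta$ be sufficiently small.

Call two points of $\mathbf X$ *neighbours* if they lie in a common $3Q$ with $Q\in\mathcal Q_n$. Every point has at most $L^3$ neighbours in $\mathbf X^\circ$. Let $\mathcal T$ consist of the cells $Q\in\mathcal Q_{n_0}$ in $[1/4,3/4]^d$ for which all points reachable from $\mathbf X\cap3Q$ in at most $J$ steps lie in $\mathbf X^\circ$.

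Following a chain backwards from its first exceptional point shows that at most $mL^{-B}L^{3J+2}$ cells are excluded. Hence

$$|\mathcal T|\asymp2^{n_0}L=mL/K_0.$$

Let $\mathbf X'\subset\mathbf X^\circ$ be the set of all points reached from cells of $\mathcal T$. They lie in $[1/8,7/8]^d$. For $\mathbf x\in\mathbf X'$ put

$$u_{\mathbf x}=\frac1{|\mathcal S_n|}\sum_{Q\in\mathcal Q_n,\ Q\ni\mathbf x}\chi_Q,$$

so that $u_{\mathbf x}(\mathbf x)=1$. By (E3) there is also a bump $\omega_{\mathbf x}=\chi_Q$ with $|Q|\asymp1/(mL)$ that equals 1 at $\mathbf x$ and vanishes on $\mathbf X\setminus\{\mathbf x\}$. Write $\mathcal U\xi=\sum\xi(\mathbf x)u_{\mathbf x}$ and $\Omega\xi=\sum\xi(\mathbf x)\omega_{\mathbf x}$.

Define the matrix $\mathbf D$ on $\mathbf X'$ by $\mathbf D(\mathbf y,\mathbf x)=-u_{\mathbf x}(\mathbf y)$ for $\mathbf y\ne\mathbf x$, with zero diagonal. All vectors $\xi$ on $\mathbf X'$ that occur below have support of size $L^{O(1)}$. For such vectors, Lemma 8 gives

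$$\|\mathbf D\xi\|_{\ell_\tau},\ \|\mathbf D^\top\xi\|_{\ell_\tau}\le L^{-\beta}\|\xi\|_{\ell_\tau}. \tag{14}$$

Put $\|g\|_*=2^{n_0/q}\|g\|_{L_q}+2^{-n_0\alpha}\|g\|_{\mathbf W^r_p}$. By (12), (13) and Lemma 2,

$$\|\mathcal U\xi\|_*\preceq(K_0/K)^\alpha L^{-1/p'}\|\xi\|_{\ell_p},\qquad\|\Omega\xi\|_*\lesssim L^{2\alpha}\|\xi\|_{\ell_p}. \tag{15}$$

Let $\mathbf A$ be the matrix with columns $\xi_Q=\chi_Q|_{\mathbf X'}$, $Q\in\mathcal T$, and put

$$h_Q=\sum_{t=0}^{J-1}\mathcal U\mathbf D^t\xi_Q+\Omega\mathbf D^J\xi_Q.$$

For $t<J$, the function $\mathcal U\mathbf D^t\xi_Q$ has the values $\mathbf D^t\xi_Q-\mathbf D^{t+1}\xi_Q$ on $\mathbf X'$ and vanishes on the rest of $\mathbf X$. The sum telescopes, so $h_Q=\chi_Q$ on $\mathbf X$.

*Step 2: arbitrary decoders.* Take $\tau=p$ and $\kappa_0=\kappa$. Since $\|\xi_Q\|_{\ell_p}\preceq K^{1/p}$ and $K^{1/p}L^{-1/p'}\asymp L^{-2\beta}$, (14) and (15) give $\|h_Q\|_*=o(1)$. The function $\chi_Q-h_Q$ vanishes on $\mathbf X$ and shows that $e(\mathbf X)\gtrsim2^{-n\mu}\asymp m^{-\mu}L^{\kappa\mu}$. Choose $\kappa$ close to $p-1$.

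*Step 3: linear decoders.* Take $w>q$ and $\tau=\max\{p,w'\}$. By (3), if $w$ is close to $q$, we can choose $\kappa_0$ arbitrarily close to $\gamma$ such that one of the following holds.

- (a) $\kappa_0+\alpha(\kappa_0-\kappa)<1/p'+1/w$. We use this if $\sigma>\gamma_0$.
- (b) $\kappa_0=\kappa$. We use this if $\sigma\le\gamma_0$.

Suppose a linear algorithm $T$ based on $\mathbf X$ has error at most $L^{-\varepsilon}2^{-n_0\mu}$. Let $\Lambda g=(|Q|^{-1}\int_Qg)_{Q\in\mathcal T}$. By Lemma 2 and (12),

$$\|\Lambda Tg\|_{\ell_w}\lesssim\|g\|_*,\qquad(\Lambda T\chi_Q)_Q=1+O(L^{-\varepsilon}).$$

Since $T\chi_Q=Th_Q$, summation over $Q\in\mathcal T$ yields

$$\sum_{t<J}\operatorname{tr}(\Lambda T\mathcal U\mathbf D^t\mathbf A)+\operatorname{tr}(\Lambda T\Omega\mathbf D^J\mathbf A)=(1+o(1))|\mathcal T|. \tag{16}$$

We show that every term on the left is $o(|\mathcal T|)$.

Let $\mathbf Y$ be a matrix with $\|\mathbf Y\xi\|_{\ell_w}\le y\|\xi\|_{\ell_p}$ on the vectors under consideration. With the unit vectors $\mathbf e_{\mathbf x}$, $\mathbf x\in\mathbf X'$,

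$$\operatorname{tr}(\mathbf Y\mathbf D^t\mathbf A)=\sum_{\mathbf x}\langle\mathbf Y\mathbf D^t\mathbf e_{\mathbf x},\mathbf A^\top\mathbf e_{\mathbf x}\rangle=\sum_{\mathbf x}\langle\mathbf Y\mathbf e_{\mathbf x},\mathbf A^\top(\mathbf D^\top)^t\mathbf e_{\mathbf x}\rangle .$$

Use the first sum if $\tau=p$ and the second if $\tau=w'$. By (14) and by (13) at level $n_0$,

$$|\operatorname{tr}(\mathbf Y\mathbf D^t\mathbf A)|\preceq m\,y\,L^{1/w'-\beta t}\asymp|\mathcal T|\,K_0\,y\,L^{-1/w-\beta t}. \tag{17}$$

By (15) and the choice of $J$, the last term in (16) is $o(|\mathcal T|)$. In case (a), (17) bounds the other terms by $\preceq|\mathcal T|K_0(K_0/K)^\alpha L^{-1/p'-1/w}$, which is $o(|\mathcal T|)$ for small $\delta$.

In case (b) with $\tau=p$, every diagonal entry is $o(1)$ by the estimate in Step 2. In case (b) with $\tau=w'$, we insert the definition of $\mathcal U$ and get

$$\operatorname{tr}(\Lambda T\mathcal U\mathbf D^t\mathbf A)=\frac1{|\mathcal S_n|}\sum_{Q\in\mathcal Q_n,\ Q\cap\mathbf X'\ne\emptyset}\big\langle\Lambda T\chi_Q,\ \mathbf A^\top(\mathbf D^\top)^t1_{Q\cap\mathbf X'}\big\rangle.$$

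Here $\|\chi_Q\|_*\lesssim1$ and $|\mathcal Q_n|\asymp|\mathcal T|$. By (13) and (14), the modulus of the trace is $\preceq|\mathcal T|(KL)^{1/w'}/L\asymp|\mathcal T|L^{-2\beta}$.

In every case we contradict (16). Thus $e^{\rm lin}(\mathbf X)\gtrsim m^{-\mu}L^{\kappa_0\mu-\varepsilon}$. Since $\varepsilon$ is arbitrary and $\kappa_0$ can be taken arbitrarily close to $\gamma$, the theorem follows. ∎

## 5 Comparison and Optimality

**Corollary 1 (Where non-linearity helps).** *Let $\varepsilon>0$, let $\delta$ be sufficiently small and let $B$ be sufficiently large. For large $m$, the infima over all $(m,\delta,B)$-evenly spread sets satisfy*

$$L^{-\varepsilon}\le\frac{\inf_{\mathbf X}e^{\rm lin}(\mathbf X)}{m^{-\mu}L^{\gamma\mu}}\le L^\varepsilon,\qquad L^{-\varepsilon}\le\frac{\inf_{\mathbf X}e(\mathbf X)}{m^{-\mu}L^{(p-1)\mu}}\le L^\varepsilon.$$

*The two exponents coincide if and only if $q\ge p/(p-1)^2$.*

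*Proof.* Combine Theorems 1–3. By (3), $\gamma=p-1$ holds if and only if $q\ge p'$ and $\sigma\le p-1$. The second condition is equivalent to $q\ge p/(p-1)^2$ and implies the first. ∎

**Corollary 2 (Comparison to square root Lasso).** *If*

$$(1-\gamma)\mu\ge\frac1p+\frac1q-1, \tag{18}$$

*then the linear decoder (8) can be chosen so that its error decays faster than the bound (2), for every $d\ge2$. If (18) fails and $d$ is large, then (2) decays faster than the error of every linear decoder on $(m,\delta,B)$-evenly spread sets, provided $\delta$ is small and $B$ is large.*

*Proof.* Condition (18) is equivalent to $\gamma\mu\le r+1-2/p$. Apply Theorems 1 and 3. ∎

*Remark 1 (The parameter regions).* Condition (18) holds whenever $1/p+1/q\le1$, and for any fixed $p,q$ once $r$ is large. For fixed $p,r$ it fails when $q$ is close to 2. As an example, take $p=3/2$, $q=3$ and $r=1$. Both (1) and (2) contain the factor $L^{2/3}$. The optimal exponents on evenly spread designs are $5/12$ for linear decoders and $1/3$ for arbitrary ones. For $p=3/2$ the two optimal exponents agree exactly when $q\ge6$.

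*Remark 2 (What remains open).* The designs in Theorems 1 and 2 are obtained probabilistically and contain a vanishing proportion of extra nodes, so these theorems make no claim about purely independent points. Theorem 2 concerns the optimal decoder and does not improve the analysis of square root Lasso itself. Theorem 3 does not cover strongly clustered designs. Hence (4) gives only upper bounds for the unrestricted numbers $\varrho^{\rm lin}_m$ and $\varrho_m$, whose exact order we have not determined.
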